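# Policy Optimization for Markov Games from Samples: Optimal $T^{-2}$ Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Wang, Xiong, Li and Bai (2022) showed that symmetric policy optimization with exact feedback converges at rate $\tilde O(T^{-1})$ in two-player zero-sum Markov games and $\tilde O(T^{-3/4})$ in general-sum Markov games. They asked for a sample-based counterpart. We give one with a faster rate. After $T$ rounds of queries to a generative model, our algorithm outputs a Markov policy with equilibrium gap $\tilde O(H^4/T^2)$, where $H$ is the horizon. This holds for Nash equilibria of zero-sum games and, with polynomial dependence on the number of players, for coarse correlated equilibria of general-sum games. For a fixed number of players, the total sample size is minimax optimal up to logarithms. We also prove that the rate $H^4/T^2$ is optimal in both $H$ and $T$, up to logarithms, among algorithms whose sample size is subquadratic in the number of actions.

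## 1 Introduction

Policy optimization alternates between collecting feedback from a game and updating the players' policies. Its cost depends on how much feedback is collected and on how many times the algorithm must wait for it.

Zhang et al. [1] developed a framework that turns per-state regret bounds into a Nash equilibrium (NE) guarantee for the state-wise average policy. With optimistic updates they obtained the rates $\tilde O(T^{-5/6})$ and $\tilde O(T^{-1})$ in zero-sum games. For coarse correlated equilibria (CCE) of general-sum games they obtained $\tilde O(T^{-3/4})$, with a non-Markov output. These results need exact feedback, and the sample-based case was left open. The later algorithm of Li et al. [2] is sample-optimal, but converges at rate $T^{-1/2}$ in the number of sampling rounds.

We determine the optimal rate for sample-efficient algorithms with a generative model. Our contributions are as follows.

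- We give a sample-based framework whose state-wise average policy is a Markov approximate equilibrium, in general-sum games as well as zero-sum games. Each layer's regret enters the bound only once (Section 3).
- We instantiate it with a new algorithm, *Lookahead Prod*. In a game with $m$ players, $S$ states and $A$ individual actions in total, it reaches gap $\varepsilon$ in $\tilde O(m^{5/2}H^2/\sqrt\varepsilon)$ rounds with $\tilde O(H^4SA/\varepsilon^2)$ samples (Section 4).
- We prove that $\tilde\Omega(H^2/\sqrt\varepsilon)$ rounds are necessary with subquadratically many samples, already in zero-sum games (Section 5).

The table lists the iterations needed for gap $\varepsilon$, for fixed $m$ and ignoring logarithms.

| Reference | Feedback | Zero-sum NE | General-sum CCE |
|---|---|---|---|
| Zhang et al. [1] | exact | $H^4/\varepsilon$ | $H^{11/3}/\varepsilon^{4/3}$ |
| Cen et al. [4] | exact | $H^3/\varepsilon$ | – |
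| [5, 6, 7] | exact | – | $\mathrm{poly}(H)/\varepsilon$ |
| [9], applied layer by layer | exact | $H^{7/3}/\varepsilon^{2/3}$ | – |
| Li et al. [2] | samples | $H^4/\varepsilon^2$ | $H^4/\varepsilon^2$ |
| **This paper** | samples | $H^2/\sqrt\varepsilon$ | $H^2/\sqrt\varepsilon$ |

The two feedback models are different. A batch of samples is noisy, but it reveals individual payoff entries, which an exact gradient does not. Our $T$ counts rounds of access to the game, and many weight updates are made on stored data between rounds. The algorithm is symmetric, but the players coordinate their sampling. Unlike [1], it learns one layer at a time. The lower bound shows that learning the layers simultaneously cannot improve the worst-case rate beyond logarithms.

### 1.1 Related work

**Policy optimization with exact feedback.** Yang and Ma [3] proved an $O(1/T)$ rate for optimistic FTRL with the smooth value updates of [1]. Cen et al. [4] obtained $\tilde O(H^3/T)$ for the last iterate. For general-sum Markov games, $\tilde O(1/T)$ rates appear in [5, 6, 7], and constant regret is now known in normal-form games [8]. For zero-sum matrix games, Karmarkar, O'Carroll and Sidford [9] use $\tilde O(\varepsilon^{-2/3})$ gradient evaluations, matching the deterministic lower bound of [10].

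**Learning from samples.** Model-based methods need one round, but sample every joint action [11]. V-learning [12] avoids this product of action counts. The closest work to ours is [2], which uses $\tilde O(H^4SA/\varepsilon^2)$ samples and shows that this is minimax optimal for fixed $m$. Our backward recursion with a variance bonus follows theirs.

**Techniques.** We build on sampled multiplicative weights [13], the Prod update [14], and the half step of the Lookahead optimizer [15]. Reweighting queries drawn in advance appears in [16], and rejection sampling from outdated Gibbs weights in [17]. Our randomized acceptance test is in the spirit of exact simulation [18]. Slowing down a player with negative regret is an idea of [19]. The round-by-round argument in the lower bound goes back to [20].

## 2 Preliminaries

A Markov game has $m\ge2$ players, horizon $H$, $S$ states and initial state $s_1$. Player $i$ has an action set $\mathcal A_i$ of size $A_i$, and $A=\sum_iA_i$. At step $h$ and state $s$, the action profile $\mathbf a=(a_1,\dots,a_m)$ gives rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and a next state $s'\sim\mathbb P_h(\cdot|s,\mathbf a)$.

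**Policies and equilibria.** A Markov policy $\pi$ assigns a distribution $\pi_h(\cdot|s)$ over profiles to each $(h,s)$. Let $V_i^\pi$ be the expected total reward of player $i$. Let $V_i^{\dagger,\pi_{-i}}$ be the most that player can obtain by deviating independently while the others follow their joint marginal $\pi_{-i}$. Define
$$\mathrm{CCEGap}(\pi)=\max_i\big(V_i^{\dagger,\pi_{-i}}-V_i^\pi\big).$$

A zero-sum game has $m=2$ and $r_{2,h}=1-r_{1,h}$. A pair $(\mu,\nu)$ is an $\varepsilon$-NE if
$$\mathrm{NEGap}(\mu,\nu)=\max_{\mu'}V_1^{\mu',\nu}-\min_{\nu'}V_1^{\mu,\nu'}\le\varepsilon .$$
If $\mu,\nu$ are the marginals of a Markov policy $\pi$, adding the two players' deviation gains gives
$$\mathrm{NEGap}(\mu,\nu)\le2\,\mathrm{CCEGap}(\pi).\tag{1}$$

**Queries and rounds.** A query $(h,s,\mathbf a)$ returns the rewards and an independent sample of $s'$. A *round* is a batch of queries, all chosen before any of their answers is seen.

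**Additional notation.** For a nonnegative vector $w$, we write $w(F)=\sum_{a\in F}w(a)$, and $|w|$ for the sum of all entries.

## 3 A sample-based algorithm framework

Given estimates $V_{i,h+1}$, a query at $(h,s,\mathbf a)$ yields the random payoffs
$$Y_i(\mathbf a)=r_{i,h}(s,\mathbf a)+V_{i,h+1}(s')\in[0,H-h+1].$$

> **Algorithm 1 (Framework).** The inputs are $0<\kappa\le1/(6H)$, $\iota\ge1$ and a subroutine StageAlg. Set $V_{i,H+1}=0$ and $n_0=\lceil3\iota/(\kappa^2H)\rceil$. For $h=H,\dots,1$, do the following at all states $s$ in parallel.
>
> 1. **Policy update.** Run StageAlg on the payoffs $Y_i$. Let $\hat\pi_h(\cdot|s)$ be the empirical distribution of the profiles it returns (arbitrary if there are none).
> 2. **Value update.** In one round, draw independent payoff samples $Y^1,\dots,Y^{2n_0}$, each at a fresh profile from $\hat\pi_h(\cdot|s)$. Set
> $$V_{i,h}(s)=\min\Big\{H-h+1,\ \frac1{n_0}\sum_{t=1}^{n_0}\big[Y_i^{2t}+\kappa(Y_i^{2t}-Y_i^{2t-1})^2\big]\Big\}.$$
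>
> Output the state-wise average policy $\hat\pi$.

### 3.1 Theoretical guarantee

Fix $(h,s,i)$ and $a\in\mathcal A_i$. Draw $\mathbf a\sim\hat\pi_h(\cdot|s)$, and put $Y=Y_i(\mathbf a)$ and $Y'=Y_i(a,\mathbf a_{-i})$. We measure regret after discounting by the variances:
$$\mathrm{reg}_h(s)=\max_{i,a}\big[\mathbb EY'-\mathbb EY-\kappa(\operatorname{Var}Y'+\operatorname{Var}Y)\big]_+,\qquad \mathrm{reg}_h=\max_s\mathrm{reg}_h(s).\tag{2}$$

**Theorem 1 (Guarantee of the framework).** *With probability at least $1-2mSHe^{-\iota}$,*
$$\mathrm{CCEGap}(\hat\pi)\le\sum_{h=1}^H\mathrm{reg}_h+6\kappa H^2 .$$

In comparison, the framework theorem of [1] is for zero-sum games and multiplies the average per-state regret by at least $H^2\log T$.

**Proof overview.** Under any deviation, accumulated reward plus estimated value is a bounded process. Its upward drift is controlled by the regret and its own conditional variance. A concave transformation absorbs the variance terms of all layers at a total cost $O(\kappa H^2)$. The proof is in Appendix B.

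## 4 Fast convergence of Lookahead Prod

Fix $(h,s)$. A *star* at a profile $\mathbf z$ consists of one query at $(a,\mathbf z_{-j})$ for every player $j$ and every $a\in\mathcal A_j$. It costs $A$ queries. Those with a given $j$ form its $j$-th *arm*. If $\mathbf a_{-i}=\mathbf z_{-i}$, the $i$-th arm gives a *regret vector* for $\mathbf a$:
$$\xi_i(a)=Y_i(a,\mathbf a_{-i})-Y_i(\mathbf a)\in[-H,H],\qquad G_i(a;\mathbf a):=\mathbb E\,\xi_i(a).$$

Ordinary Prod draws a profile from the current weights, queries its star, and multiplies each weight by $1+\lambda\xi_i(a)$. We run many such steps on one batch by rejection sampling.

The difficulty is that an action whose weight has moved far is poorly represented in the batch. We *flag* such actions, and play profiles with at most one flagged coordinate. If that coordinate belongs to player $j$, the batch contains $j$'s regret vector, while the other players' updates must be deferred. These players can still react immediately. Rejection sampling needs the deferred factors only at the proposed action, and stars chosen in advance estimate these factors without bias.

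For $0<\varepsilon\le H/m^2$ and $p\in(0,1)$, set
$$\gamma=\frac{\varepsilon}{1280H},\quad \lambda=\frac\gamma H,\quad \kappa=8\lambda,\quad \iota=\log\frac{SHA}{\lambda p},\quad n=\Big\lceil\frac{\iota}{\lambda\gamma}\Big\rceil,\quad \ell=\Big\lceil\log_2\frac4\lambda\Big\rceil,$$
$$\alpha=\frac1{4m},\quad \rho=\frac{\alpha^2}{40},\quad \theta=\frac{\sqrt{m\ell\lambda}}8,\quad M=\Big\lfloor\frac{\rho}{2\gamma}\Big\rfloor,\quad N=\Big\lceil\frac M\theta\Big\rceil .$$

> **Algorithm 2 (Lookahead Prod).** Set $W_i\equiv1/A_i$ and $\lambda_i=\lambda$. Repeat until the epochs have executed $n$ steps in total.
>
> 1. Run one epoch (Algorithm 3) with $c_i=W_i/|W_i|$. It returns accepted profiles $\mathbf a^t$ and their regret vectors $\xi_i^t$.
> 2. Set $W_i(a)\leftarrow W_i(a)\prod_t(1+\lambda_i\xi_i^t(a))^{1/2}$ for all $i,a$.
> 3. If $|W_i|<e^{-3\iota}$, *restart* player $i$: set $W_i\equiv1/A_i$ and halve $\lambda_i$.
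>
> Return all accepted profiles of all epochs.

> **Algorithm 3 (One epoch).**
>
> **First round.** Draw packets $t=1,\dots,N$, stopping early after the $M$-th special packet. Packet $t$ uses fresh randomness and contains:
>
> - a label, *special* with probability $q=2\theta/(1+2\theta)$ and *ordinary* otherwise;
> - a proposal $\mathbf z^t\sim c_1\times\dots\times c_m$ and a *main star* at $\mathbf z^t$;
> - for each player $i$ and each earlier special packet $l$, independently with probability $2\gamma/(1+\gamma)$, an *inspection* $(i,l)$, consisting of fresh stars at $\mathbf z^l$ and $(z_i^t,\mathbf z^l_{-i})$.
>
> **Replay (no queries).** Set $u_i=w_i=c_i$. Set the flagged sets $F_i$ and deferred sets $D_i$ to $\emptyset$, and the *charges* $f_i$ to $0$. Process the packets in order, one per *step*.
>
> 1. **Propose.** If the packet is ordinary, set $\mathbf a^t=\mathbf z^t$ and $I=[m]$. If it is special, choose a pair $(j,a)$ with $a\in F_j$ with probability $w_j(a)/(2\theta)$, and set $\mathbf a^t=(a,\mathbf z^t_{-j})$ and $I=[m]\setminus\{j\}$. If no pair is chosen, reject.
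> 2. **Accept.** Reject if $z_i^t\in F_i$ for some $i\in I$. Otherwise accept with probability
> $$\frac12\prod_{i\in I}\Big(\frac{w_i(z_i^t)}{c_i(z_i^t)}\prod_{l\in D_i}X_{i,l}\Big),\qquad X_{i,l}=(1+\gamma)\cdot\begin{cases}\dfrac{\gamma+\lambda_i\hat G_{i,l}}{2\gamma}&\text{if }(i,l)\text{ is inspected},\\[4pt] 1&\text{otherwise.}\end{cases}$$
> Here $\hat G_{i,l}=Y_i(z_i^t,\mathbf a^l_{-i})-Y_i(\mathbf a^l)$ is read from the inspection.
> 3. **Update.** If the profile is accepted, consider each player $i$. If $\mathbf a^t_{-i}$ has no flagged coordinate, read $\xi_i^t$ from the main star and multiply each $w_i(a)$ by $1+\lambda_i\xi_i^t(a)$. Otherwise add $t$ to $D_i$.
> 4. **Rebalance.** For each $(i,a)$ with $w_i(a)/u_i(a)\notin[1-\alpha,1+\alpha]$, add $a$ to $F_i$ and add $u_i(a)$ to $f_i$. Then replace both $u_i(a)$ and $w_i(a)$ by their geometric mean.
> 5. **Stop** if $\sum_if_i>\theta$, or if Algorithm 2 has now executed $n$ steps.
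>
> **Second round.** Query a fresh star at each accepted special profile $\mathbf a^l$. For each $i$ with $l\in D_i$, read $\xi_i^l$ from it and multiply each $w_i(a)$ by $1+\lambda_i\xi_i^l(a)$.

If $l\in D_i$, then $\mathbf a^l$ differs from $\mathbf z^l$ only in one coordinate $j\ne i$. Both samples in $\hat G_{i,l}$ therefore lie on the $j$-th arms of the inspection.

**Theorem 2 (Fast convergence from samples).** *Let $0<\varepsilon\le H/m^2$. Run Algorithm 1 with Lookahead Prod and the parameters above. With probability at least $1-p$, it uses*
$$T=O\Big(\frac{m^{5/2}H^2\iota^{3/2}}{\sqrt\varepsilon}\Big)\ \text{rounds}\qquad\text{and}\qquad O\Big(\frac{H^4SA\,\iota}{\varepsilon^2}\Big)\ \text{queries},$$
*and its Markov output satisfies $\mathrm{CCEGap}(\hat\pi)\le\varepsilon/2$. In a zero-sum game, the marginals of $\hat\pi$ form an $\varepsilon$-NE.*

In terms of $T$, the gap is $\tilde O(m^5H^4/T^2)$. The implied constants are absolute.

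**Proof overview.** The accepted profiles have an exact product law, restricted to profiles with at most one flagged coordinate. Under this law the updates preserve each player's expected total weight. Rebalancing lowers that weight in proportion to the charge. For fixed $m$, the total charge is therefore $\tilde O(1)$, and only $\tilde O(1/\theta)$ epochs stop because of it. Another $\tilde O(\theta/\lambda)$ epochs run out of packets. The choice $\theta\approx\sqrt\lambda$ balances these counts. The proof is in Appendix C.

## 5 A matching lower bound

In a two-player game, one round suffices if all $A_1A_2$ profiles can be sampled often enough. With a subquadratic budget, Theorem 2 cannot be improved beyond logarithms.

**Theorem 3 (Lower bound).** *For every $C\ge1$ there are $c,\varepsilon_0>0$ such that the following holds. For all $H\ge3$ and $0<\varepsilon\le\varepsilon_0$, there is a family of zero-sum Markov games with common state and action sets on which every randomized algorithm that*

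- *makes at most $(SH/\varepsilon)^CA^{2-1/C}$ queries in at most $T$ rounds, and*
- *outputs an $\varepsilon$-NE with probability at least $2/3$ on each game,*

*satisfies*
$$T\ge\frac{c\,H^2}{\sqrt\varepsilon\,\log^2(H/\varepsilon)} .$$
*This holds even if each query reveals $\mathbb P_h(\cdot|s,\mathbf a)$ exactly.*

By (1), the bound also applies to Markov CCE.

**Proof overview.** A stage game can test $k$ links of a hidden path and contribute about $H/k^2$ to the value. Independent copies of this game would not suffice, since they could be solved in parallel. We instead let states assert bits of points along one long path. A player who lies about the start of a segment can be challenged, which moves the game to the preceding segment. The contributions of $\Omega(H)$ layers then add up to order $H^2/k^2$, while $\tilde\Omega(H)$ segments must be explored in order. The proof is in Appendix D.

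## 6 Conclusion

For a fixed number of players and accuracy below a constant, sample-efficient equilibrium learning with a generative model takes $\tilde\Theta(H^2/\sqrt\varepsilon)$ rounds. A symmetric multiplicative-weights method attains this bound together with the minimax sample size, up to logarithms. We do not know the optimal dependence on $m$. It is also open whether the same rate holds for correlated equilibria, or under online exploration.

## Appendix A. Technical tools

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

**Lemma A.1 (Counting).** *Let $I_1,\dots,I_n$ be adapted indicators. Each of the following bounds fails with probability at most $e^{-\iota}$.*

*(a) If the conditional means are at most $q$, then $\sum_tI_t\le2qn+\iota$.*

*(b) If they are at least $1/5$ and $n\ge50\iota$, then $\sum_tI_t\ge n/10$.*

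*Proof.* For (a), use $\mathbb E[e^{I_t}\mid\text{past}]\le e^{2q}$ and Markov's inequality. For (b), Azuma–Hoeffding bounds the failure probability by $e^{-n/50}$. ∎

**Lemma A.2 (Drift bounded by variance).** *Let $X_1,\dots,X_{H+1}\in[0,H]$ be adapted, with $X_1$ deterministic and $\Delta_h=X_{h+1}-X_h$. Write $\mathbb E_h$ for conditional expectation at time $h$. Suppose $\mathbb E_h\Delta_h\le c\,\mathbb E_h\Delta_h^2+\delta_h$ for constants $\delta_h\ge0$ and $0\le c\le1/(2H)$. Then*
$$\mathbb EX_{H+1}\le X_1+cH^2+\sum_h\delta_h .$$

*Proof.* Let $\psi(x)=x-cx^2$. Since $1-2cX_h\in[0,1]$,
$$\mathbb E_h\psi(X_{h+1})-\psi(X_h)=(1-2cX_h)\mathbb E_h\Delta_h-c\,\mathbb E_h\Delta_h^2\le\delta_h .$$
Sum over $h$ and use $x-cH^2\le\psi(x)\le x$. ∎

## Appendix B. Proof of Theorem 1

**Value estimates.** Fix $(h,s,i)$ and condition on everything before the value update. Let $\sigma^2=\operatorname{Var}Y$. A summand $U$ of the value update lies in $[0,2H]$ and satisfies
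$$\mathbb EU=\mathbb EY+2\kappa\sigma^2,\qquad \operatorname{Var}U\le2\sigma^2+4\kappa^2H^2\sigma^2\le3\sigma^2 .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm(\kappa/3)(U-\mathbb EU)}\le e^{\kappa^2\sigma^2/3}$. Except with probability $2e^{-\iota}$, the average $\bar U$ is therefore within $\kappa\sigma^2+3\iota/(\kappa n_0)$ of its mean. By the choice of $n_0$,
$$\mathbb EY+\kappa\sigma^2-\kappa H\le\bar U\le\mathbb EY+3\kappa\sigma^2+\kappa H.\tag{3}$$
Assume (3) for all $(h,s,i)$, and fix the algorithm's output. Along a new trajectory, let
$$X_h=\sum_{h'<h}r_{i,h'}+V_{i,h}(s_h)\in[0,H].$$

**Deviations.** Suppose player $i$ deviates. Given the history and the player's action $a$, the increment $\Delta_h$ has the law of $Y'-V_{i,h}(s_h)$. If $V_{i,h}(s_h)=H-h+1$, it is nonpositive. Otherwise $V_{i,h}(s_h)=\bar U$, and (2) and (3) bound its mean by $\kappa\operatorname{Var}Y'+\mathrm{reg}_h+\kappa H$. In both cases,
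$$\mathbb E_h\Delta_h\le\kappa\,\mathbb E_h\Delta_h^2+\mathrm{reg}_h+\kappa H .$$
Lemma A.2 gives $V_i^{\dagger,\hat\pi_{-i}}\le V_{i,1}(s_1)+2\kappa H^2+\sum_h\mathrm{reg}_h$.

**The output policy.** Under $\hat\pi$, (3) gives $-\mathbb E_h\Delta_h\le3\kappa\,\mathbb E_h\Delta_h^2+\kappa H$. Applying Lemma A.2 to $H-X_h$ yields $V_i^{\hat\pi}\ge V_{i,1}(s_1)-4\kappa H^2$. Subtracting the two bounds proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Fix $(h,s)$ and condition on the later layers. The assumption $\varepsilon\le H/m^2$ has three consequences.

- We have $\gamma\le\rho/2\le\alpha$. Hence $M\ge1$ and $M=\Theta(1/(m^2\gamma))$.
- A product of at most $M$ numbers from $[1-\gamma,1+\gamma]$ lies in $[1-\rho,1+\rho]$.
- We have $m\lambda\le\sqrt\lambda/35$ and $\ell\le35/\sqrt\lambda$. Hence $\theta\le1/8$ and $q\le1/5$.

In the analysis, packet $t$ is revealed only at step $t$, and its main star only after the acceptance decision. This is valid because a packet's conditional law depends only on the $c_i$ and the earlier labels and proposals. In particular, every regret vector is a fresh sample when it is read.

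### C.1 One epoch

**Lemma C.1 (Invariants).** *Before and after every step:*

*(a) $w_i/u_i\in[1-\alpha,1+\alpha]$ entrywise, and $u_i=c_i$ outside $F_i$;*

*(b) $c_i(F_i)\le f_i$, $u_i(F_i)\le2f_i$ and $w_i(F_i)\le2f_i$.*

*Proof.* Rebalancing enforces (a). The first charge for an action $a$ equals $c_i(a)$, which gives $c_i(F_i)\le f_i$.

Just before any rebalancing, $w_i(a)/u_i(a)\le(1+\alpha)(1+\gamma)\le(1+\alpha)^2$. If $v$ is the most recent charge for $a$, it follows that $u_i(a)\le(1+\alpha)v$. By (a), $w_i(a)\le(1+\alpha)^2v\le2v$. Sum over $a\in F_i$. ∎

Define the *virtual weights*
$$\tilde w_i(a)=\begin{cases}w_i(a)\prod_{l\in D_i}\big(1+\lambda_iG_i(a;\mathbf a^l)\big)&a\notin F_i,\\ w_i(a)&a\in F_i.\end{cases}$$
The algorithm does not know them. Since $D_i$ has at most $M$ elements, $\tilde w_i/w_i\in[1-\rho,1+\rho]$. Call a profile *admissible* if at most one of its coordinates is flagged.

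**Lemma C.2 (Exact sampling).** *Each step is well defined. Given the past, it accepts each admissible profile $\mathbf a$ with probability*
$$\frac{1-q}2\prod_{i=1}^m\tilde w_i(a_i),$$
*and accepts no other profile. The total acceptance probability is at least $1/5$.*

*Proof.* At the start of a step, $\sum_jw_j(F_j)\le2\sum_jf_j\le2\theta$, so the proposal rule is valid. Also $0\le X_{i,l}\le1+\gamma$. The acceptance probability is thus at most $\frac12((1+\alpha)(1+\rho))^m\le1$.

Given the past and the proposal, the $X_{i,l}$ are independent, with
$$\mathbb EX_{i,l}=(1-\gamma)+\big(\gamma+\lambda_iG_i(z_i^t;\mathbf a^l)\big)=1+\lambda_iG_i(z_i^t;\mathbf a^l).$$
A profile without flags is therefore accepted with probability $(1-q)\cdot\frac12\prod_i\tilde w_i(a_i)$. A profile flagged only at $j$ is accepted with probability
$$q\cdot\frac{w_j(a_j)}{2\theta}\cdot\frac12\prod_{i\ne j}\tilde w_i(a_i).$$
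This is the stated expression, because $q/(2\theta)=1-q$.

Finally, the profiles without flags contribute at least
$$\frac{1-q}2\prod_i(1-\alpha)(1-\rho)\big(1-c_i(F_i)\big)\ge\frac25(1-m\alpha-m\rho-\theta)\ge\frac15 .\qquad∎$$

Line 2 of Algorithm 2 multiplies $|W_i|$ by
$$Z_i=\sum_ac_i(a)\prod_t\big(1+\lambda_i\xi_i^t(a)\big)^{1/2}.$$
Let $\bar f_i=\min\{f_i,1\}$, evaluated at the end of the epoch.

**Lemma C.3 (Charges lower the total weight).** *Given the earlier epochs, $\mathbb E[Z_ie^{\rho\bar f_i/6}]\le1$.*

*Proof.* We follow $\Phi=|u_i|+|\tilde w_i|$, which starts at $2$.

*Updates.* Suppose $\mathbf a$ is accepted. If $(a,\mathbf a_{-i})$ is admissible, then $\tilde w_i(a)$ is multiplied by a factor with mean $1+\lambda_iG_i(a;\mathbf a)$. This holds for both immediate and deferred updates. If $(a,\mathbf a_{-i})$ is inadmissible, then $a$ is flagged and the update is deferred, so $\tilde w_i(a)$ is unchanged.

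Write $Q_i=\mathbb EY_i$. By Lemma C.2, the expected change in $\Phi$ is
$$\frac{(1-q)\lambda_i}2\sum_{\mathbf a_{-i}}\prod_{j\ne i}\tilde w_j(a_j)\sum_{a,a'}\tilde w_i(a)\tilde w_i(a')\big[Q_i(a,\mathbf a_{-i})-Q_i(a',\mathbf a_{-i})\big].$$
Here both $a$ and $a'$ range over the actions that complete $\mathbf a_{-i}$ to an admissible profile. The inner sum vanishes by antisymmetry.

*Rebalancing.* Consider a rebalancing of $a$ with charge $v=u_i(a)$. Flagging replaces $\tilde w_i(a)$ by $w_i(a)$, which raises $\Phi$ by at most $\rho w_i(a)\le2\rho v$. Taking the geometric mean then lowers $\Phi$ by
$$v\Big(\sqrt{w_i(a)/v}-1\Big)^2\ge\alpha^2v/5=8\rho v .$$
Thus $\Phi+6\rho f_i$ is a supermartingale during the replay, which lasts at most $N$ steps.

*Second round.* Given the replay, the final $w_i(a)$ has mean $\tilde w_i(a)$ for $a\notin F_i$. The total flagged weight grows by at most $\rho w_i(F_i)\le2\rho f_i$. Hence, at the end of the epoch,
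$$\mathbb E\big[|u_i|+|w_i|+4\rho f_i\big]\le2 .$$

Rebalancing preserves $u_i(a)w_i(a)$, and every factor has now been applied. Therefore
$$Z_i=\sum_a\sqrt{u_i(a)w_i(a)}\le\tfrac12\big(|u_i|+|w_i|\big),$$
and so $\mathbb E[Z_i+2\rho f_i]\le1$. The final weights satisfy $w_i\le(1+\alpha)(1+\rho)u_i$, which gives $Z_i\le2|u_i|\le2(1+2f_i)$. Consequently
$$Z_ie^{\rho\bar f_i/6}\le Z_i+\tfrac\rho3\,\bar f_i\cdot2(1+2f_i)\le Z_i+2\rho f_i .\qquad∎$$

### C.2 Summing over epochs

The restarts of player $i$ divide the run into *phases* $r=0,1,\dots$. In phase $r$ we have $\lambda_i=2^{-r}\lambda$.

**Lemma C.4.** *Except with probability $m\ell e^{-\iota}$, every player $i$ and action $a$ satisfy*
$$\sum_t\log\big(1+\lambda\xi_i^t(a)\big)\le4\iota,\qquad \sum_{\text{epochs}}\bar f_i\le\ell\Big(\frac{24\iota}\rho+1\Big).$$
*The first sum is over all accepted steps of the run.*

*Proof.* By concavity, $\log(1+\lambda\xi)\le2^r\log(1+2^{-r}\lambda\xi)$. With $W_i$ evaluated at the end of phase $r$, before any reset,
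$$\sum_{t\in\text{phase }r}\log\big(1+\lambda\xi_i^t(a)\big)\le2^{r+1}\log\big(A_iW_i(a)\big)\le2^{r+1}\big(\iota+\log|W_i|\big).\tag{4}$$
For a phase ending in a restart, this is at most $-4\iota2^r$. Each summand is at least $-2\gamma$. After $R$ restarts we therefore have $4\iota(2^R-1)\le2\gamma n\le4\iota/\lambda$. So there are always at most $\ell$ phases.

Within a phase, $|W_i|\exp(\frac\rho6\sum\bar f_i)$ is a supermartingale started at $1$, by Lemma C.3. By Ville's inequality and a union bound, it stays at most $e^\iota$ in all phases of all players, except with probability $m\ell e^{-\iota}$. Assume this event.

Then (4) is at most $4\iota2^R$ for the last phase $R$. The sum over phases is at most $4\iota2^R-4\iota(2^R-1)=4\iota$.

Before the last epoch of any phase, $|W_i|\ge e^{-3\iota}$. The values $\bar f_i$ of the earlier epochs in that phase thus sum to at most $24\iota/\rho$. The last epoch adds at most $1$. ∎

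### C.3 Completing the proof

**Per-state regret.** Fix $(i,a)$. Let $b(\mathbf a)=\mathbb E[(1+\lambda\xi_i(a))^{-1}]$ for a fresh regret vector at $\mathbf a$. Taken in the order in which the vectors are read, the product
$$\prod_t\frac{(1+\lambda\xi_i^t(a))^{-1}}{b(\mathbf a^t)}$$
is a nonnegative martingale started at $1$. It is at most $e^\iota$ for all $(i,a)$, except with probability $Ae^{-\iota}$. Together with Lemma C.4, this gives $-\sum_t\log b(\mathbf a^t)\le5\iota$.

By Lemmas C.2 and A.1(b), at least $n/10$ steps are accepted, except with probability $e^{-\iota}$. We have $-\log b\ge1-b$, and $1-(1+x)^{-1}\ge x-2x^2$ for $|x|\le1/2$. Averaging over the accepted profiles shows that $\xi=Y'-Y$ satisfies
$$\mathbb E\xi\le2\lambda\,\mathbb E\xi^2+\frac{50\iota}{\lambda n}\le2\lambda(\mathbb E\xi)^2+4\lambda(\operatorname{Var}Y'+\operatorname{Var}Y)+50\gamma .$$
If $\mathbb E\xi\ge0$, then $2\lambda(\mathbb E\xi)^2\le\frac12\mathbb E\xi$, and we can rearrange. If $\mathbb E\xi<0$, the pair $(i,a)$ contributes nothing to (2). Since $\kappa=8\lambda$,
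$$\mathrm{reg}_h(s)\le100\gamma.\tag{5}$$

**Rounds.** Every epoch but the last executes $N$ steps, or executes $M$ special steps, or ends with $\sum_i\bar f_i>\theta$. By Lemma A.1(a), at most $4\theta n+\iota\le5\theta n$ executed steps are special, except with probability $e^{-\iota}$. By Lemma C.4, the number of epochs is at most
$$E=\Big\lceil1+\frac nN+\frac{5\theta n}M+\frac{m\ell}\theta\Big(\frac{24\iota}\rho+1\Big)\Big\rceil=O\Big(\frac{m^2\theta\iota}\lambda+\frac{m^3\ell\iota}\theta\Big)=O\Big(m^{5/2}\iota\sqrt{\ell/\lambda}\Big).$$
The states of a layer share their rounds, so $T\le H(2E+1)$. Substituting $1/\lambda=1280H^2/\varepsilon$ and $\ell=O(\iota)$ gives the stated bound.

**Queries.** Since $N=O(1/(m^2\gamma\theta))$, we have $EN=O(\iota/(\lambda\gamma))=O(n)$. Each packet tosses at most $mM$ inspection coins, each with success probability at most $2\gamma$, and $2\gamma mM\le1$. By Lemma A.1(a), the first $E$ epochs contain at most $2EN+\iota$ inspections, except with probability $e^{-\iota}$. This includes packets that are never replayed.

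There are also at most $EN$ main stars and $EM$ second-round stars. The value update makes $2n_0=O(n)$ queries. Each pair $(h,s)$ therefore uses $O(nA)=O(H^3A\iota/\varepsilon^2)$ queries.

**Performance of the output policy.** Including Theorem 1, the total failure probability is at most
$$SH(m\ell+A+3+2m)e^{-\iota}\le SHA(\ell+5)e^{-\iota}=(\ell+5)\lambda p\le p .$$
Theorem 1 and (5) give
$$\mathrm{CCEGap}(\hat\pi)\le100\gamma H+48\gamma H\le\varepsilon/2 .$$
The zero-sum claim follows from (1). ∎

## Appendix D. Proof of Theorem 3

The notation in this appendix is independent of Appendix C. Put
$$L=\big\lceil C(4C+7)\log_2(H/\varepsilon)\big\rceil,\quad k=\Big\lfloor\frac H{33\sqrt\varepsilon}\Big\rfloor,\quad d=\Big\lfloor\frac{H-1}2\Big\rfloor,\quad J=1+\Big\lfloor\frac d{8L^2}\Big\rfloor .$$
For small enough $\varepsilon_0$, depending only on $C$, we have $k\ge2\max\{H,L\}$ and $H/\varepsilon\ge8$. Also $d\ge H/4$.

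### D.1 The games

Let $x_0$ be the all-zero string of length $L$. A game is specified by hidden strings $x_1,\dots,x_{Jk}\in\{0,1\}^L$. A *literal* is a pair in $[L]\times\{0,1\}$. A string *satisfies* it if the indicated bit has the indicated value, and *violates* it otherwise.

**States.** There are the initial state $s_1$, two absorbing states $\top$ and $\bot$, and a *claim* $[j,\tau]$ for each $j\in[J]$ and literal $\tau$. The claim is *true* if $x_{jk}$ satisfies $\tau$. We identify $[0,\tau]$ with $\top$ if $x_0$ satisfies $\tau$, and with $\bot$ otherwise.

**Actions.** Player 1, the maximizer, chooses $(\sigma,r,y)$, where $\sigma$ is a literal, $r\in\{0,\dots,k\}$ and $y\in\{0,1\}^L$. Player 2 either passes or chooses $(\sigma',r',y')$ of the same form, with $r'\in\{0,\dots,k+1\}$.

**Timing and rewards.** At step $1$, the game moves to $[J,(1,0)]$ or $[J,(1,1)]$, according to the bit value in $\sigma$. Then come $d$ *play steps*. During the remaining $H-1-d\ge d$ steps the state is frozen, and player 1's reward is $1$ at $\top$, $0$ at $\bot$ and $1/2$ elsewhere. All of that player's earlier rewards are $0$.

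**Play steps.** At $[j,\tau]$ with $j\ge1$, a pass leaves the state unchanged. Otherwise let $o=(j-1)k$ and define the score
$$g=\begin{cases}\mathbf 1\{(r,y)=(0,y')\}-\dfrac{1-L\cdot\mathbf 1\{y'\text{ violates }\sigma\}}{k+1}&r'=0,\\[6pt] \mathbf 1\{r=r',\ (x_{o+r'-1},x_{o+r'})=(y',y)\}-\mathbf 1\{(r,y)=(r'-1,y')\}&1\le r'\le k,\\[4pt] -\mathbf 1\{r=k,\ y\text{ violates }\tau\}&r'=k+1.\end{cases}$$
Note that $|g|\le2$. With probability $|g|/2$, the game moves to $\top$ if $g>0$ and to $\bot$ if $g<0$. With the remaining probability, it moves to $[j-1,\sigma]$ if $\sigma=\sigma'$, and stays at $[j,\tau]$ otherwise.

### D.2 Values of the claims

Write the minimax value with $t$ play steps remaining as $\frac{H-1-d}2(1+U_t)$. Then $U_t(\top)=1$ and $U_t(\bot)=-1$, while $U_0=0$ on claims with $j\ge1$. Put
$$\delta=\frac1{2(k+1)(k+2)},\qquad b_j(t)=\frac\delta2\big[t-4L^2(j-1)\big]_+ .$$

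**Lemma D.1.** *For $0\le t\le d$ and $0\le j\le J$, a true claim satisfies $U_t([j,\tau])\ge0$, and a false claim satisfies $U_t([j,\tau])\le-b_j(t)$.*

*Proof.* The case $j=0$ holds because $b_0(t)\le1$. The case $t=0$, $j\ge1$ is immediate. We induct on $t$.

*True claims.* Player 1 draws $\sigma$ uniformly from the $L$ literals satisfied by $x_o$. Independently, the player draws $r$ uniformly and sets $y=x_{o+r}$. Every reply other than a pass has $\mathbb Eg\ge0$:

- If $r'=0$ and $y'=x_o$, the two terms cancel in expectation.
- If $r'=0$ and $y'\ne x_o$, then $y'$ violates $\sigma$ with probability at least $1/L$.
- If $1\le r'\le k$, the two indicators have equal means.
- If $r'=k+1$, then $g=0$, because the claim is true.

Both $[j,\tau]$ and $[j-1,\sigma]$ are true, so their continuation values are nonnegative. Every reply, including a pass, therefore has payoff at least $0$.

*False claims.* If $t\le4L^2(j-1)$, then $b_j(t)=0$ and player 2 can pass. Otherwise write $b=b_j(t-1)$, so that
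$$b_j(t)=b+\delta/2,\qquad b_{j-1}(t-1)=b+2L^2\delta .$$
Player 2 draws $\sigma'$ uniformly from the $L$ literals violated by $x_o$. Independently, the player draws $r'$ uniformly and sets $y'=x_{o+\max\{r'-1,0\}}$.

Fix an action $(\sigma,r,y)$ of player 1. Let $v=\mathbf 1\{x_o\text{ violates }\sigma\}$ and $\chi_e=\mathbf 1\{(r,y)=(e,x_{o+e})\}$. Since $x_{o+k}$ violates $\tau$, the sum of $g$ over $r'$ is at most
$$\chi_0-\frac{1-Lv}{k+1}+\sum_{e=1}^k(\chi_e-\chi_{e-1})-\chi_k=-\frac{1-Lv}{k+1}.$$
Hence $\mathbb Eg/2\le-\delta+L\delta v$.

The score is nonzero only if $r'\in\{0,r,r+1\}$. So $\mathbb E|g|/2\le\zeta:=3/(k+2)\le1/2$. The event $\sigma'=\sigma$ has probability $v/L$ and is independent of $g$. On that event, $[j-1,\sigma]$ is false. By induction, the payoff is at most
$$-\delta+L\delta v-(1-\zeta)(b+2L\delta v)\le-\delta-b+\zeta b .$$
Finally, $\zeta b\le\zeta d\delta/2\le\delta/2$. The payoff is thus at most $-b_j(t)$. ∎

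Since $4L^2(J-1)\le d/2$, we have $b_J(d)\ge\delta d/4$. Exactly one of the two claims available at $s_1$ is true, and its value exceeds the other's by at least
$$\frac d2\cdot\frac{\delta d}4\ge\frac{H^2}{512k^2}>2\varepsilon .$$
In any $\varepsilon$-NE, player 1 therefore chooses the true claim with probability greater than $1/2$. So an $\varepsilon$-NE determines the first bit of $x_{Jk}$.

### D.3 Each round reveals at most one link

We have $S\le(H/\varepsilon)^3$ and $A\le(H/\varepsilon)^32^L$. By the choice of $L$, the query budget is at most
$$(H/\varepsilon)^{4C+6}\,2^{2L-L/C}\le4^L/8 .$$

Draw the hidden strings independently and uniformly. The exact answer to a query depends on them only through at most one indicator $\mathbf 1\{(x_{e-1},x_e)=(y',y)\}$, where $(e,y',y)$ is determined by the query.

Consider a modified run with the same limits on rounds and queries. In round $t$, it treats every indicator with $e>t$ as $0$. By induction, its transcript after $t$ rounds depends only on $x_1,\dots,x_t$ and independent randomness.

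For a query in round $t$ with $e>t$, the pair $(x_{e-1},x_e)$ is therefore uniform and independent of the query. The true indicator equals $1$ with probability $4^{-L}$. By a union bound, the real and modified runs can be coupled to agree with probability at least $7/8$.

If $T<Jk$, the output of the modified run is independent of $x_{Jk}$. The real run then determines its first bit with probability at most $1/2+1/8<2/3$, contrary to the assumed success probability. Hence
$$T\ge Jk\ge\frac H{32L^2}\cdot\frac H{66\sqrt\varepsilon},$$
which proves the theorem. ∎
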